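\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{proof}[1][]{\par\noindent{\em Proof{#1}.}\ \ }{\hfill$\Box$\par\medskip}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\KC}{\mathcal{K}^{\mathrm{c}}}
\newcommand{\GG}{\mathcal{G}}

\begin{document}

\title{No finite polynomial description of the\\ detailed identity coefficients of six relatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Identity coefficients give the probabilities of the patterns of identity by descent among the genes of a group of relatives. Not every probability vector comes from a pedigree. For two non-inbred individuals, the vectors that pedigrees can approximate are cut out by one quadratic inequality, found by Thompson in 1976. Restrictions for inbred and larger groups have been constructed recently.

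We prove that for larger groups no finite polynomial description can be complete. The closure of the set of detailed identity coefficients attainable by pedigrees is not semialgebraic for six or more individuals. In fact, the positive integers can be defined from it. For twelve or more individuals, the same holds for condensed identity coefficients, and for joint genotype distributions at any locus with at least three alleles. We also prove that, for 54 individuals, no algorithm decides whether a polynomial inequality holds on the part of the closure where a fixed set of detailed identity modes has probability zero. The proofs rest on a restriction of Thompson's kind: near a certain vertex of the simplex, the absence of certain modes forces a hidden generating function, of unbounded degree, to have only real zeros.
\end{abstract}

\section{Introduction}

The genes that a group of relatives carry at a locus fall into classes of identity by descent (IBD). The resulting partition is called an {\em identity mode}, and the probabilities of the modes are the {\em identity coefficients} of the group~\cite{Jacquard,Thompson74}. A pedigree determines the coefficients, and the coefficients, with the allele frequencies, determine the joint genotype distribution.

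Cs\H{u}r\"os~\cite{Csuros} analyzed the second of these two maps for a pair of individuals. At a biallelic locus it has a two-dimensional null space, and the coefficient vectors that fit a given genotype distribution form a polygon. The sides of that polygon express only that probabilities are nonnegative. To know which of its points are possible relationships, or which genotype distributions can arise from a pedigree at all, one needs the image of the first map. This image is known as the space of genetic relationships.

Thompson~\cite{Thompson76} described the space for two non-inbred individuals. Their probabilities $\Delta_9,\Delta_8,\Delta_7$ of sharing zero, one or two genes satisfy
\begin{equation}\label{eq:thompson}
\Delta_8^2\ge 4\Delta_7\Delta_9,
\end{equation}
and in the limit of large pedigrees there is no other restriction. Vigeland~\cite{Vigeland} realized all solutions of~\eqref{eq:thompson} with inbred founders. Recently, Mostad, Egeland and Vigeland~\cite{MEV} developed a general method for producing restrictions on the coefficients of any number of individuals. One may hope that, for each group size, a finite list of inequalities will eventually describe the whole space, or at least that a procedure will generate all valid restrictions.

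We show that both hopes fail once the group is large enough. With six individuals, whose maternal and paternal genes are distinguished, the closure of the space has no description by finitely many polynomial equations and inequalities. With twelve individuals, the obstruction is visible in unordered genotypes at one triallelic locus (Theorem~\ref{tm:main}). With 54 individuals, it is undecidable whether a polynomial is nonnegative on the part of the closure where certain modes are absent (Theorem~\ref{tm:undecidable}). Our results do not settle the case of Jacquard's nine coefficients for a pair.

\section{Theory}

\subsection{Identity coefficients and attainable sets}

Pedigrees are finite, and every non-founder has a mother and a father. Founders are unrelated and non-inbred. Each meiosis transmits either gene of the parent with probability~$1/2$, independently of the others. Two genes are IBD when they descend from the same founder gene.

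A {\em detailed mode} of $N$ individuals is a partition of their $2N$ genes. Forgetting which gene of each individual is maternal gives a {\em condensed mode}. Let $\KK_N$ be the closure of the set of distributions~$\bD$ over detailed modes that arise from $N$ members of a pedigree. Let $\KC_N$ be the corresponding set for condensed modes, so that $\KC_2$ consists of vectors of Jacquard coefficients. If founder genes receive independent alleles with fixed positive frequencies $\mathbf{p}=(p_1,\dotsc,p_r)$, then the joint distribution of the $N$ unordered genotypes is a linear function of the condensed coefficients. Let $\GG_N(\mathbf{p})$ be the image of $\KC_N$ under this function.

It is convenient to work with genes instead of individuals. A {\em network} is a finite acyclic directed graph in which every vertex either has no parent (a {\em founder}) or picks one of its parents at random. The picks are independent and may have arbitrary probabilities. Following the picks from a vertex traces its {\em lineage}. Two vertices are IBD if their lineages end at the same founder.

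\begin{claim}\label{cm:network}
$\KK_N$ is the closure of the set of IBD distributions of $2N$ marked vertices, not necessarily distinct, in a network.
\end{claim}

A set is {\em semialgebraic} if it is a finite union of sets given by finitely many polynomial equations and inequalities. We prove a strong form of the failure of this property.

\begin{definition}
A set $S\subseteq\mathbb{R}^n$ is {\em wild} if the set of positive integers can be defined by a formula built from polynomial equations and inequalities, membership in~$S$, Boolean connectives, and quantifiers over real numbers.
\end{definition}

By the Tarski--Seidenberg theorem~\cite{vdD}, a wild set is not semialgebraic. By Wilkie's theorem~\cite{Wilkie}, it has no finite description even if exponentials, logarithms and auxiliary real variables are allowed.

\begin{theorem}\label{tm:main}
The following sets are wild, and hence not semialgebraic:
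\begin{enumerate}
\item[(a)] $\KK_N$ for every $N\ge 6$;
\item[(b)] $\KC_N$ for every $N\ge 12$;
\item[(c)] $\GG_N(\mathbf{p})$ for every $N\ge 12$ and every $\mathbf{p}$ with at least three alleles.
\end{enumerate}
\end{theorem}

The next two subsections explain where the integers come from. All proofs are in the appendices.

\subsection{Circular modes and real zeros}

Name the twelve genes of six individuals $a_0,\dotsc,a_5$ and $b_0,\dotsc,b_5$, with indices modulo~6.

\begin{definition}
A detailed mode is {\em circular} if
\begin{enumerate}
\item[(i)] no two of the $b_j$ are IBD;
\item[(ii)] every $a_i$ is IBD to some $b_{\sigma(i)}$;
\item[(iii)] whenever $\sigma(i),\sigma(j),\sigma(k)$ are distinct, they have the same cyclic order as $i,j,k$.
\end{enumerate}
A distribution $\bD$ is circular if all other modes have probability zero. For $r=0,\dotsc,5$, let $v_r$ be the identity coefficient of the mode with $\sigma(i)=i+r$ for all~$i$.
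\end{definition}

Inequality~\eqref{eq:thompson} says that $\Delta_9+\Delta_8z+\Delta_7z^2$ has only real zeros. Circular distributions obey a similar restriction, except that the degree is unbounded and the exponents are observed only modulo~6.

\begin{theorem}\label{tm:zeros}
Suppose that $\bD\in\KK_6$ is circular and $v_0>0.99$. Then there is a function
\begin{equation}\label{eq:product}
f(z)=C\,e^{\gamma z+\gamma'/z}\prod_{i\ge1}(1+\alpha_iz)\prod_{i\ge1}(1+\alpha_i'/z)=\sum_{m\in\ZZ}w_mz^m,
\end{equation}
with $C>0$, $\gamma,\gamma'\ge0$ and summable sequences $\alpha_i,\alpha_i'\in[0,1)$, such that
\begin{equation}\label{eq:fold}
v_r=\sum_{m\equiv r\ (\mathrm{mod}\ 6)}w_m\qquad(r=0,\dotsc,5).
\end{equation}
\end{theorem}

\paragraph{Example: a circular breeding scheme.}
Fix an integer $k\ge1$ and $0<t<1$. Take vertices $(i,l)$, with $i$ modulo~6 and $l=0,\dotsc,k$, and set $a_i=(i,0)$ and $b_i=(i,k)$. For $l<k$, vertex $(i,l)$ picks $(i,l+1)$ with probability $1-t$ and $(i+1,l+1)$ with probability~$t$. Lineages can merge but cannot pass each other, so the distribution is circular. Six distinct lineages stay distinct through a layer only if none of them moves around the circle or all of them do. Hence~\eqref{eq:fold} holds with
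\begin{equation}\label{eq:example}
f(z)=\bigl((1-t)^6+t^6z\bigr)^k.
\end{equation}

\subsection{An integer in the identity coefficients}

When $v_1>0$, define
\begin{equation}\label{eq:stats}
\begin{aligned}
\hat x&=1-\frac{2v_2}{v_1^2}, &\qquad \hat y&=1-\frac{3v_2}{v_1^2}+\frac{3v_3}{v_1^3},\\
\eta&=1-v_0+\frac{v_5}{v_1^3}, & \varepsilon&=\eta+\bigl|\hat y-\hat x^2\bigr|.
\end{aligned}
\end{equation}
In the example, $v_r=\binom kr t^{6r}\bigl(1+o(1)\bigr)$ as $t\to0$. Therefore
\begin{equation}\label{eq:limit}
\hat x\to\frac1k,\qquad \hat y\to\frac1{k^2},\qquad \varepsilon\to0,
\end{equation}
and the number of layers can be read from the coefficients. The next theorem says that no pedigree, however it is built, interpolates between consecutive values of~$k$.

\begin{theorem}\label{tm:integer}
There is an absolute constant $c\ge1$ with the following property. If $\bD\in\KK_6$ is circular, $v_1>0$ and $\varepsilon\le1/c$, then
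\[
\Bigl|\hat x-\frac1k\Bigr|\le c\sqrt{\varepsilon}
\]
for some positive integer~$k$.
\end{theorem}

Together,~\eqref{eq:limit} and Theorem~\ref{tm:integer} show that the positive limit values of~$\hat x$ as $\varepsilon\to0$ are exactly $1,\frac12,\frac13,\dotsc$. This is the basis of Theorem~\ref{tm:main}.

\subsection{Deciding restrictions}

Thompson's theorem has the following form: if certain modes are absent, then a certain polynomial is nonnegative. We consider statements of this form that hold on the closure.

\begin{definition}
Let $Z$ be a set of detailed modes of $N$ individuals. A polynomial~$R$ with integer coefficients is a {\em restriction given~$Z$} if $R(\bD)\ge0$ for every $\bD\in\KK_N$ that vanishes on~$Z$. For condensed modes, use $\KC_N$ instead.
\end{definition}

By compactness, this can be said in terms of finite pedigrees. For every $\delta>0$, the inequality $R>-\delta$ must hold for all pedigrees in which $Z$ has small enough probability.

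\begin{theorem}\label{tm:undecidable}
There is an explicit set~$Z$ of detailed modes of 54 individuals such that no algorithm decides whether a polynomial is a restriction given~$Z$. Moreover, no algorithm enumerates the restrictions given~$Z$. The same holds for a set of condensed modes of 108 individuals.
\end{theorem}

\section{Discussion}

For non-inbred pairs, one inequality~\cite{Thompson76} excludes everything that is impossible, and one family of pedigrees with adjustable founder inbreeding~\cite{Vigeland} realizes everything else. Theorem~\ref{tm:main} rules out both halves of this picture for the detailed coefficients of six individuals. Any finite list of polynomial restrictions admits a vector that pedigrees cannot approximate. Finitely many networks with adjustable probabilities generate a semialgebraic set, so they cannot approximate all of~$\KK_6$. Theorem~\ref{tm:undecidable} limits even infinite families of restrictions: no effective extension of a general method such as that of~\cite{MEV} can generate them all for 54 individuals.

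Our witnesses lie on a face of the simplex, but the difficulty is not confined there. Give each marked vertex of a network a new marked child which, with small probability, picks one of $2N$ new founders instead. All modes then have positive probability. So $\KK_N$ is the closure of its strictly positive part, and for $N\ge6$ that part is wild too.

The analytic side of the proof of Theorem~\ref{tm:zeros} follows the theory of networks drawn on a cylinder, due to Lam and Pylyavskyy~\cite{LP}. We borrow their use of periodic totally nonnegative matrices, of the folded determinant and of the sign-twisted inverse. The layers in our example are their {\em whirls}. The new step is to recover the cylinder from identity coefficients alone. An arbitrary pedigree comes with no embedding, and the pedigrees that approximate a circular distribution need not be circular themselves. The passage from the values $1/k$ to Hilbert's tenth problem follows the strategy of Hatami and Norin~\cite{HN} for graph densities. Power sums were used for a similar purpose by Blekherman, Raymond and Wei~\cite{BRW}.

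Three questions remain open. First, we do not know whether $\KK_N$ is semialgebraic for $2\le N\le5$, or whether Jacquard's set $\KC_2$ is. Second, Theorem~\ref{tm:undecidable} needs the side condition~$Z$. Our argument gives no rate in Theorem~\ref{tm:zeros} for nearly circular distributions, and so does not cover inequalities without side conditions. Third, part~(c) of Theorem~\ref{tm:main} uses two orthogonal mean-zero functions $\phi,\psi$ of an allele. With two alleles there is no such pair, because $\EXP\phi^2\,\EXP\psi^2=(\EXP\phi\psi)^2$ for all mean-zero functions. This identity corresponds to the frequency-independent null vector found by Cs\H{u}r\"os~\cite{Csuros}. It would be interesting to know whether the information lost at biallelic loci is enough to make $\GG_N(\mathbf{p})$ semialgebraic.

\appendix

\section{Pedigrees and networks}

\begin{proof}[ of Claim~\ref{cm:network}]
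The genes of a pedigree form a network, so it suffices to approximate a given network by pedigrees. The IBD distribution is continuous in the probabilities of the picks, which we may thus take to be dyadic. After inserting binary trees, every non-founder picks one of two parents, possibly equal, with probability~$1/2$.

Represent each vertex by a line of $T$ generations of brother--sister mating. For a founder of the network, start the line from two new pedigree founders. For a vertex with parents $u,u'$, start it from the last male of the line of~$u$ and the last female of the line of~$u'$. With probability tending to~1 as $T\to\infty$, the four genes in the last generation of a line descend from a single gene of its starting couple. By symmetry, that gene is equally likely to belong to either member of the couple. Different lines use independent meioses, so in the limit they reproduce the picks of the network. Finally, for each of the $N$ pairs of marked vertices $u,u'$, sample a new child of the last male of~$u$ and the last female of~$u'$.
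\end{proof}

Paths in a network run from children to parents, and disjoint paths have no common vertex. The {\em weight} of a path is the product of the probabilities of its edges. A {\em walk} from~$u$ is a random path from~$u$ to a founder, chosen according to weight. We use two elementary facts.

\begin{enumerate}
\item[(W1)] The probability that given lineages end at given distinct founders equals the probability that independent walks from the same vertices are disjoint and end at those founders. In particular, two vertices are IBD with the probability that independent walks from them meet.
\item[(W2)] Cutting paths at common vertices and reassembling the pieces preserves the product of their weights.
\end{enumerate}

The first lemma replaces the random lineages of the $b_j$ by fixed founders.

\begin{lemma}\label{lm:founders}
Let $\bD\in\KK_6$ be circular. There is a sequence of networks, each with exactly six founders $b_0,\dotsc,b_5$ and with marked vertices $a_0,\dotsc,a_5$, in which the law of~$\sigma$ converges to its law under~$\bD$.
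\end{lemma}

\begin{proof}
Take networks whose IBD distributions tend to~$\bD$. Let $\beta=(\beta_0,\dotsc,\beta_5)$ be the lineages of the~$b_j$, and let $\beta'$ be an independent copy. Let $\pi_0,\dotsc,\pi_5$ be the lineages of the $a_i$ under a third independent set of picks. Define $\sigma^\beta(i)$ as the index of the first path of~$\beta$ that $\pi_i$ meets. Put $\sigma^\beta(i)=0$ if it meets none, or if the paths of $\beta$ are not disjoint.

Using the picks of~$\beta$ on its own vertices and the third set of picks elsewhere gives the correct joint law of all picks. By (i) and~(ii), the two exceptional cases therefore have probability tending to zero, and the law of $\sigma^\beta$ tends to the law of~$\sigma$.

Suppose that $\sigma^\beta(i)=j\ne k=\sigma^{\beta'}(i)$ outside the exceptional cases. Then $\pi_i$ meets both $\beta_j$ and $\beta_k'$, and by symmetry we may assume that it reaches $\beta_j$ no later than~$\beta'_k$. These three paths are independent walks. Exchange the tails of $\pi_i$ and $\beta_j$ at their first common vertex. This preserves the joint law, and produces a walk from $b_j$ that meets~$\beta'_k$. By (W1) and~(i), that event has probability tending to zero. Hence $\PROB\{\sigma^\beta\ne\sigma^{\beta'}\}\to0$.

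For a fixed map $s$, put $Y=\PROB\{\sigma^\beta=s\mid\beta\}$ and $Y'=\PROB\{\sigma^{\beta'}=s\mid\beta'\}$. Then
\[
\EXP|Y-\EXP Y|\le\EXP|Y-Y'|\le\PROB\{\sigma^\beta\ne\sigma^{\beta'}\}\to0.
\]
So in each network far enough along the sequence we can fix six disjoint paths $\beta$, such that the conditional law of $\sigma^\beta$ tends to the law of~$\sigma$. Make the picks along these paths deterministic, rename the end of $\beta_j$ as~$b_j$, and give every other founder the single parent~$b_0$.
\end{proof}

\section{Unrolling a circular distribution}

In this appendix $\bD$ satisfies the hypotheses of Theorem~\ref{tm:zeros}, and we work along the sequence of Lemma~\ref{lm:founders}. An event is {\em negligible} if its probability tends to zero along the sequence. A {\em reversed triple} consists of three disjoint paths that lead from three of the $a_i$ to three of the $b_j$ in the opposite cyclic order. By (W1) and~(iii),
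\begin{equation}\label{eq:triple}
\text{it is negligible that three independent walks form a reversed triple.}
\end{equation}

\paragraph{Cores.}
Let $g_j(u)$ be the probability that a walk from $u$ ends at~$b_j$. The {\em cores} $U_j=\{u\colon g_j(u)\ge2/3\}$ are pairwise disjoint, and $b_j\in U_j$. We may assume that $g_j(a_j)\ge0.99$. Along a walk, $1-g_j$ is a nonnegative martingale, so the maximal inequality gives two bounds. A walk from $a_j$ stays in~$U_j$ with probability at least~$0.97$. A walk from any vertex of $U_j$ reaches another core with probability at most~$1/2$.

List the cores of the successive core vertices of a path~$\pi$, and let $n(\pi)$ be the number of changes in this list. For a walk, the second bound gives
\begin{equation}\label{eq:tail}
\PROB\{n(\pi)\ge M\}\le2^{-M}.
\end{equation}
Every walk visits a core, so it visits exactly one with probability at least~$1/2$. For each vertex $u$, choose an index $\theta(u)$ such that, with probability at least $1/12$, a walk from~$u$ visits no core other than $U_{\theta(u)}$. Necessarily $\theta=j$ on~$U_j$.

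\paragraph{The cover.}
The {\em cover} of the network has vertices $(u,h)$, where the {\em height} $h$ is an integer with $h\equiv\theta(u)\pmod 6$. An edge $u\to u'$ lifts, with the same weight, to $(u,h)\to(u',h')$, where $h'$ is the unique admissible height in $\{h-2,\dotsc,h+3\}$. A path has a unique lift once its initial height is given. Write $A_h=(a_h,h)$ and $B_h=(b_h,h)$ for $h\in\ZZ$.

\paragraph{Rails.}
Let $\rho_0,\dotsc,\rho_5$ be independent, where $\rho_j$ is a walk from~$a_j$ conditioned to stay in~$U_j$. These {\em rails} are disjoint, and $\rho_j$ ends at~$b_j$. The probability of any value of a rail is at most its weight divided by~$0.97$. In the cover, the rails lift to one path $\tilde\rho_h$ from $A_h$ to $B_h$, of constant height, for each $h\in\ZZ$. All other walks below are independent of the rails.

Call a path in the cover from some $A_i$ to some $B_j$ {\em regular} if the height of each vertex after the first differs by at most~1 from the height of the last rail vertex strictly before it. For a regular path~$\pi$, the heights of the rails it meets form an interval of integers. This interval contains $i$ and~$j$, it has at most $n(\pi)+1$ elements, and every height on $\pi$ is within~1 of it.

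\begin{lemma}\label{lm:regular}
It is negligible that a walk from a given $A_m$ is not regular.
\end{lemma}

\begin{proof}
Consider first the walk $\pi$ in the network itself. A {\em long bridge} is a segment of~$\pi$ from a vertex $x\in\rho_i$ to a vertex $y\in\rho_j$, with no interior vertex on a rail, where $j-i\equiv2,3$ or $4\pmod6$. We show that long bridges are negligible.

Fix $i,j$ and take the first long bridge with these indices. Reassemble $\pi,\rho_i,\rho_j$ into three paths:
\begin{align*}
\rho_i'&\colon\ \text{$\rho_i$ up to $x$, then the bridge, then $\rho_j$ from $y$};\\
\pi'&\colon\ \text{$\pi$ up to $x$, then $\rho_i$ from $x$};\\
\rho_j'&\colon\ \text{$\rho_j$ up to $y$, then $\pi$ from $y$}.
\end{align*}
By acyclicity, $x$ is the last common vertex of $\rho_i'$ and $\pi'$, and $y$ is the first common vertex of $\rho'_i$ and~$\rho'_j$. So the reassembly is injective. Choose indices $k$ and $l$, one in each of the two open arcs between $i$ and~$j$. Then $\rho_i',\rho_k,\rho_l$ form a reversed triple. By~(W2), the probability of the bridge is at most $0.97^{-6}$ times a probability that is negligible by~\eqref{eq:triple}.

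Now stop the lifted walk at the first vertex $(u,h)$ that violates regularity, and let $i$ be the height of the last rail vertex before it. The preceding vertex has height in $[i-1,i+1]$. Hence $h-i\in\{-3,-2,2,3,4\}$, and $\theta(u)-i\equiv2,3$ or $4\pmod 6$. With conditional probability at least $1/12$, the walk from~$u$ visits no core other than~$U_{\theta(u)}$. In that case the first rail it meets, at or after~$u$, is $\rho_{\theta(u)}$, and it completes a long bridge. So irregularity is at most 12 times as likely as a long bridge.
\end{proof}

A {\em cross} is a pair of disjoint paths in the cover, each from an $A$-vertex to a $B$-vertex, whose final heights are in the opposite order to their initial heights.

\begin{lemma}\label{lm:cross}
For fixed $i\ne j$, it is negligible that independent walks from $A_i$ and $A_j$ form a cross.
\end{lemma}

\begin{proof}
Call the walks $\pi$ and $\tau$. By~\eqref{eq:tail}, it suffices to treat crosses with $n(\pi)+n(\tau)\le M$ for each fixed~$M$. We use induction on $M$, simultaneously for all $i,j$. There is nothing to prove for $M<0$.

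Sample the rails. By Lemma~\ref{lm:regular}, we may assume that both paths are regular. Let $k,l$ be their final heights, and let $H$ be the set of heights of the rails that $\pi\cup\tau$ meets. Each path contributes an interval to~$H$. The two intervals intersect, since otherwise the initial and final heights would be in the same order. So $H$ is an interval that contains $i,j,k,l$ and has at most $M+1$ elements.

\smallskip\noindent{\em Case 1: $H$ contains some $m\notin\{i,j,k,l\}$.}
Let $x$ and $y$ be the first and last vertices of $\tilde\rho_m$ that lie on $\pi\cup\tau$. Consider two operations. The first exchanges the initial segments, up to~$x$, of $\tilde\rho_m$ and of the path that contains~$x$. The second exchanges the final segments, from~$y$, of $\tilde\rho_m$ and of the path that contains~$y$. They can be applied together, because if $x$ and $y$ lie on the same path then $x$ comes no later than~$y$ on it.

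After either operation or both, the new paths $\pi',\tau'$ are disjoint, by the choice of $x$ and~$y$. If the first operation alone does not give a cross, then it reverses the order of the initial heights. If the second alone does not, then it reverses the order of the final heights. If neither gives a cross, the two together do. So one of the three choices gives a cross.

For that choice, $n(\pi')+n(\tau')\le M-1$. Indeed, $n$ is additive when a path is cut at a core vertex, and the inserted pieces of rail contribute nothing. Each removed piece joins two rails of different heights. By regularity it passes between two rails of adjacent heights, so it contains a change of core.

Let $\rho'$ be the third path left by the exchange. If the first operation was used, then $x$ is the first vertex of $\rho'$ on $\pi'\cup\tau'$. If the second was used, then $y$ is the last such vertex. So the map $(\pi,\tau,\tilde\rho_m)\mapsto(\pi',\tau',\rho')$ is injective once we specify $m$, the operations used, and the paths to which they were applied. The number of these specifications is bounded in terms of~$M$. By~(W2), each has probability at most $0.97^{-1}$ times that of a cross with $n(\pi')+n(\tau')\le M-1$ from a fixed pair of initial heights. This is negligible by induction.

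\smallskip\noindent{\em Case 2: $H\subseteq\{i,j,k,l\}$.}
Now $H$ consists of at most four consecutive integers, so all heights on $\pi\cup\tau$ lie among six consecutive integers. Two different lifts of a vertex differ in height by at least~6. Hence the projections of $\pi$ and $\tau$ to the network are disjoint. Put $m=1+\max H$. No element of $H$ is congruent to $m$ modulo~6, so both projections avoid the rail~$\rho_m$. The integers $i,j,k,l$ lie in $[m-4,m-1]$, and $\pi,\tau$ form a cross. Therefore the two projections and $\rho_m$ form a reversed triple. This is negligible by~\eqref{eq:triple}.
\end{proof}

A matrix is {\em totally nonnegative} if all its finite minors are nonnegative. We use Lindstr\"om's lemma~\cite{Lindstrom}. In a weighted acyclic graph, the determinant of the matrix of total path weights from $r$ sources to $r$ sinks is a sum over systems of $r$ disjoint paths joining them. Each system contributes its weight times the sign of its permutation.

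\begin{lemma}\label{lm:matrix}
There is a totally nonnegative matrix $L=(L_{i,j})_{i,j\in\ZZ}$ with row sums~$1$, $L_{i+6,j+6}=L_{i,j}$ and $L_{i,i}\ge0.97$, which has the following property. The $6\times6$ matrix
\[
X(z)_{r,s}=\sum_{m\in\ZZ}L_{r,s+6m}z^m\qquad(0\le r,s\le5,\ |z|=1)
\]
satisfies $\det X(-z)=\sum_mw_mz^m$, where $w_m\ge0$, $w_0>0.8$, and~\eqref{eq:fold} holds.
\end{lemma}

\begin{proof}
In the $\nu$th network, let $L^{(\nu)}_{i,j}$ be the probability that a walk from $A_i$ ends at~$B_j$. This matrix is periodic, and its diagonal entries are at least~$0.97$. By Lemma~\ref{lm:regular} and~\eqref{eq:tail}, the entries of a row with $|j-i|\ge M$ sum to at most $2^{-M}+o(1)$. Along a subsequence, the rows therefore converge in $\ell^1$ to those of a matrix~$L$. Apply Lindstr\"om's lemma in the cover to a fixed minor of $L^{(\nu)}$. Every system with a negative sign contains a cross, so these systems have negligible total weight by Lemma~\ref{lm:cross}. Hence $L$ is totally nonnegative.

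Define $X^{(\nu)}$ from $L^{(\nu)}$ as $X$ is defined from~$L$. It is the path matrix of the network itself when the weight of each edge is multiplied by $z^{\lfloor h'/6\rfloor-\lfloor h/6\rfloor}$, where $h,h'$ are the heights on any lift of the edge. So $\det X^{(\nu)}$ is a signed sum over systems of six disjoint paths in the network.

For such a system, let $J(r)$ be the final height of the lift that starts at~$A_r$. Then $J(r+6)=J(r)+6$. If $J$ is not strictly increasing, then the lifts from $A_r$ and $A_{r+1}$ form a cross for some $0\le r\le5$. These systems have negligible total weight. If $J$ is strictly increasing, then $J(r)=r+m$ for some integer~$m$. The permutation is then rotation by~$m$, with sign $(-1)^m$, and the exponent of $z$ is $\sum_{r=0}^5\lfloor(r+m)/6\rfloor=m$. Let $w_m^{(\nu)}$ be the total weight of these systems.

It follows that $\det X^{(\nu)}(-z)$ and $\sum_mw^{(\nu)}_mz^m$ differ by $o(1)$ in the $\ell^1$ norm of their coefficients. This norm is submultiplicative, so $\det X^{(\nu)}(-z)$ tends to $\det X(-z)$ in it. Thus $w^{(\nu)}\to w$ in~$\ell^1$. By~(W1), $\sum_{m\equiv r}w_m^{(\nu)}\to v_r$. Finally, systems of six rails give $w_0^{(\nu)}\ge0.97^6>0.8$.
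\end{proof}

We need Edrei's theorem~\cite{Edrei} in the following form. Let $(c_m)_{m\in\ZZ}$ be a nonzero summable sequence whose Toeplitz matrix $(c_{j-i})$ is totally nonnegative. Then, in an annulus around the unit circle,
\begin{equation}\label{eq:edrei}
\sum_mc_mz^m=Cz^ke^{\gamma z+\gamma'/z}\prod_{i\ge1}\frac{(1+\alpha_iz)(1+\alpha_i'/z)}{(1-\beta_iz)(1-\beta_i'/z)},
\end{equation}
where $C>0$, $k\in\ZZ$, and the other parameters are nonnegative with finite sum. (Edrei gives~\eqref{eq:edrei} in some annulus for every totally nonnegative sequence that is not geometric. A summable one is log-concave and so decays geometrically in both directions. Hence its annulus of convergence contains the unit circle.)

\medskip
\begin{proof}[ of Theorem~\ref{tm:zeros}]
Let $f(z)=\det X(-z)$ be as in Lemma~\ref{lm:matrix}. It remains to prove the factorization~\eqref{eq:product}.

The absolute row sums of $I-L$ are at most $0.06$. So $L^{-1}=\sum_{p\ge0}(I-L)^p$ exists, is periodic, and has summable rows. By dominated convergence in this series, $L^{-1}$ is the entrywise limit of the inverses of the principal submatrices of $L$ on $[-T,T]$. Jacobi's formula for the minors of an inverse then shows that $L^*_{i,j}=(-1)^{i+j}(L^{-1})_{i,j}$ is totally nonnegative. Because the period~6 is even,
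\[
\bigl(X(z)^{-1}\bigr)_{r,s}=(-1)^{r+s}\sum_mL^*_{r,s+6m}z^m\qquad(|z|=1).
\]
The Toeplitz matrix of the sequence $(L_{r,s+6m})_m$ is a submatrix of~$L$, and likewise for~$L^*$. So every nonzero entry of $X$ or $X^{-1}$ has the form~\eqref{eq:edrei}, up to sign. Let $Q(z)$ be the product of the denominators of all these entries. Then $Q(-z)^6f(z)$ and $Q(-z)^6/f(z)$ extend holomorphically to $\CC\setminus\{0\}$, where they are bounded by $\exp O(|z|+1/|z|)$. Also, $Q(-x)\ge1$ for $x>0$.

In particular, $f$ has no singularity on the positive axis. Its Laurent coefficients $w_m$ are nonnegative. By Pringsheim's theorem, applied to each half of the series, the series converges on all of $\CC\setminus\{0\}$. Hence
\begin{equation}\label{eq:growth}
|f(z)|\le f(|z|)\le\exp O(|z|+1/|z|).
\end{equation}
The zeros of $f$, counted with multiplicity, are among those of $Q(-z)^6$. Since $w_0>0.8$ and $\sum_mw_m\le1$, the real part of $f$ is positive on the unit circle. So the zeros can be written as $-1/\alpha_i$ and $-\alpha_i'$, with summable $\alpha_i,\alpha_i'\in(0,1)$. Finite lists are padded with zero parameters.

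Split the Laurent series of $\log f$ near the unit circle into its constant, positive and negative parts. This gives $f(z)=Cf_+(z)f_-(1/z)$ with $C>0$. Here $f_\pm$ have real coefficients, satisfy $f_\pm(0)=1$, and are holomorphic and zero-free on a neighbourhood of the closed unit disk. The formula $f_+(z)=f(z)/\bigl(Cf_-(1/z)\bigr)$ extends $f_+$ to an entire function with zeros $-1/\alpha_i$, which has exponential type by~\eqref{eq:growth}. Hadamard's theorem gives $f_+(z)=e^{\gamma z}\prod_i(1+\alpha_iz)$ with $\gamma$ real. As $x\to+\infty$, the product is $e^{o(x)}$, while $f(x)\ge w_0$. So $\gamma\ge0$. The same argument applies to~$f_-$.
\end{proof}

\section{Integers and undecidability}

\begin{proof}[ of Theorem~\ref{tm:integer}]
All implied constants are absolute, and $\varepsilon$ is taken small enough for Theorem~\ref{tm:zeros} to apply. Write
\[
e^{\gamma z}\prod_i(1+\alpha_iz)=\sum_{j\ge0}e_jz^j,\qquad \lambda=e_1=\gamma+\sum_i\alpha_i,\qquad\lambda'=\gamma'+\sum_i\alpha_i'.
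\]
Then $0\le e_j\le\lambda^j/j!$. By~\eqref{eq:fold}, $v_0\le f(1)\le1$ and $f(-1)\ge2v_0-1$. Since $(1-\alpha)/(1+\alpha)\le e^{-2\alpha}$ on $[0,1)$,
\[
1-2\eta\le\frac{f(-1)}{f(1)}\le e^{-2(\lambda+\lambda')}.
\]
So $\lambda+\lambda'=O(\eta)$, and therefore $C=1+O(\eta)$.

Next, $v_1\ge w_1\ge C\lambda$ and $v_5\ge w_{-1}\ge C\lambda'$. Hence $\lambda=O(v_1)$ and $\lambda'=O(\eta v_1^3)$. Note also that $v_1\le1-v_0\le\eta$. Expanding~\eqref{eq:product} gives, for $r=1,2,3$,
\[
v_r=Ce_r+O(\lambda'+\lambda^7)=Ce_r+O(\eta v_1^3).
\]
The case $r=1$ shows that $\lambda/v_1=1+O(\eta)$, so $\lambda>0$. The cases $r=2,3$ then give $v_r/v_1^r=e_r/\lambda^r+O(\eta)$. Put $q_i=\alpha_i/\lambda$, so that $\sum_iq_i\le1$. By Newton's identities,
\begin{align*}
x&:=\sum_iq_i^2=1-\frac{2e_2}{\lambda^2}=\hat x+O(\eta),\\
y&:=\sum_iq_i^3=1-\frac{3e_2}{\lambda^2}+\frac{3e_3}{\lambda^3}=\hat y+O(\eta).
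\end{align*}
Consequently,
\begin{equation}\label{eq:variance}
d:=\sum_iq_i(q_i-x)^2+\Bigl(1-\sum_iq_i\Bigr)x^2=y-x^2=O(\varepsilon).
\end{equation}

If $x\le8\sqrt d$, then $\hat x=O(\sqrt\varepsilon)$. Since $\varepsilon>0$, any large enough $k$ will do.

Otherwise, let $I=\{i\colon q_i\ge x/2\}$ and $k=|I|$. By~\eqref{eq:variance} and the Cauchy--Schwarz inequality,
\[
1-\sum_{i\in I}q_i\le\frac{4d}{x^2},\qquad
\sum_{i\in I}|q_i-x|\le\frac2x\sum_iq_i|q_i-x|\le\frac{2\sqrt d}x.
\]
So $|1-kx|\le3\sqrt d/x<1/2$. This gives $k\ge1/(2x)>0$, and then $|x-1/k|\le6\sqrt d=O(\sqrt\varepsilon)$.
\end{proof}

\begin{proof}[ of Theorem~\ref{tm:main}]
Let $V$ be the set of vectors $(v_0,\dotsc,v_5)$ of circular distributions in~$\KK_6$. By~\eqref{eq:limit} and Theorem~\ref{tm:integer}, a real number $\kappa>0$ is an integer if and only if
\[
\forall\delta>0\ \ \exists v\in V\colon\quad v_1>0,\quad\varepsilon<\delta,\quad|\hat x-1/\kappa|<\delta.
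\]
So $V$ is wild. It suffices to obtain $V$ from each of the listed sets by imposing linear equations and applying linear maps. Dropping individuals maps each set linearly onto the corresponding set for a smaller~$N$, so we treat only the smallest~$N$. Part~(a) is then immediate.

For~(b), consider twelve individuals, and require that the two genes of each be IBD with probability~1. A condensed mode is then a partition of the twelve individuals. The resulting distributions form exactly~$\KK_6$. One inclusion follows from Claim~\ref{cm:network} by keeping one gene of each individual, and the other by marking each vertex twice.

For~(c), the same requirement holds if and only if all twelve individuals are homozygous with probability~1. Impose this, and name the individuals $a_0,\dotsc,b_5$. With at least three alleles, there are functions $\phi,\psi$ of an allele that have mean zero and are orthonormal under~$\mathbf{p}$. Write $\phi(u)$ for the value at the allele of~$u$. Then $\EXP\bigl[\phi(u)\phi(u')\bigr]$ is the probability that $u$ and $u'$ are IBD. So conditions (i) and~(ii) hold with probability~1 if and only if
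\[
\EXP\bigl[\phi(b_j)\phi(b_k)\bigr]=0\quad(j\ne k),\qquad\sum_j\EXP\bigl[\phi(a_i)\phi(b_j)\bigr]=1\quad(\text{all }i).
\]
Assume this. Consider the event that the $b_j$ carry the alleles $1,2,3$ on three consecutive arcs that cover the circle, while three of the $a_i$, taken in cyclic order, carry $3,2,1$. This event is impossible in a mode that satisfies~(iii). It has positive probability in a mode that violates~(iii), since any three indices can be separated by three arcs. So (iii) holds with probability~1 if and only if the event has probability zero. Finally, for a circular distribution,
\[
v_r=\EXP\Bigl[\phi(a_0)\,\phi(b_r)\prod_{i\ne0}\psi(a_i)\prod_{j\ne r}\psi(b_j)\Bigr].
\]
To see this, condition on the mode. If $\sigma$ misses some index~$j$, then the factor of $b_j$ is independent of the rest and has mean zero. Otherwise $\sigma$ is a rotation, and by orthonormality the conditional expectation is 1 if $\sigma(0)=r$ and 0 if not. All these conditions and quantities are linear in the genotype distribution.
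\end{proof}

\begin{proof}[ of Theorem~\ref{tm:undecidable}]
By Matiyasevich's nine unknowns theorem~\cite{Jones}, no algorithm decides whether a polynomial $D\in\ZZ[k_1,\dotsc,k_9]$ has a zero in positive integers. Divide the 54 individuals into nine groups of six. Let $Z$ consist of the modes that are not circular on at least one group. From $D$ we compute a polynomial~$R$ that is a restriction given $Z$ if and only if $D$ has no such zero.

Let $d\ge1$ bound the degree of~$D$, and define the polynomial
\[
\hat D(x_1,\dotsc,x_9)=(x_1\dotsm x_9)^d\,D(1/x_1,\dotsc,1/x_9).
\]
Compute an integer Lipschitz constant $\Lambda\ge1$ for $\hat D$ on $[-2,2]^9$, in the maximum norm. Take the constant $c$ of Theorem~\ref{tm:integer} to be an integer, and put $M=(1+2c\Lambda)^4$. Let a subscript $j$ refer to the $j$th group. When all $v_{1,j}$ are positive, define
\[
E=\hat D(\hat x_1,\dotsc,\hat x_9)^2+\sum_{j=1}^9\Bigl(\eta_j+(\hat y_j-\hat x_j^2)^2\Bigr),\qquad
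\xi=\prod_{j=1}^9\frac{\hat x_j^2}{1+\hat x_j^2},
\]
and set
\[
R=\bigl(ME-\xi^{4d}\bigr)\prod_{j=1}^9v_{1,j}^{4d+9}\Bigl(v_{1,j}^4+(v_{1,j}^2-2v_{2,j})^2\Bigr)^{4d}.
\]
The product clears all denominators. So $R$ is an integer polynomial in the identity coefficients, and it vanishes whenever some $v_{1,j}=0$. Elsewhere on the simplex it has the sign of $ME-\xi^{4d}$.

Suppose that $D(k_1,\dotsc,k_9)=0$ for positive integers~$k_j$. Take nine disjoint copies of the example, with $k_j$ layers in the $j$th. By Claim~\ref{cm:network}, the distribution lies in $\KK_{54}$, and it vanishes on~$Z$. By~\eqref{eq:limit}, $E\to0$ as $t\to0$, while $\xi$ has a positive limit. So $R<0$ for small~$t$.

Conversely, suppose that $R<0$ at a point of $\KK_{54}$ that vanishes on~$Z$. Then all $v_{1,j}$ are positive and
\begin{equation}\label{eq:small}
(1+2c\Lambda)E^{1/4}<\xi^d\le\xi<1.
\end{equation}
In particular, $\varepsilon_j\le2\sqrt E\le1/c$. Theorem~\ref{tm:integer} gives positive integers $k_j$ with
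\[
|\hat x_j-1/k_j|\le2cE^{1/4}<\xi.
\]
So $\hat x_j\in[-2,2]$. The $j$th factor of $\xi$ is less than~1 and at most $|\hat x_j|/2$. Hence $\xi\le|\hat x_j|/2$, which gives $1/k_j\ge|\hat x_j|/2$, and therefore $\prod_j1/k_j\ge\xi$. If the integer $D(k_1,\dotsc,k_9)$ were nonzero, we would have
\[
\xi^d\le\bigl|\hat D(1/k_1,\dotsc,1/k_9)\bigr|\le\sqrt E+2c\Lambda E^{1/4}\le(1+2c\Lambda)E^{1/4},
\]
contrary to~\eqref{eq:small}. So $D$ has a zero, and undecidability follows.

The polynomials $D$ that have a zero can be enumerated. An enumeration of the restrictions given $Z$ would enumerate those that have none, and so would decide the problem. For condensed modes, replace each of the 108 genes by an individual, as in the proof of Theorem~\ref{tm:main}(b), and add to $Z$ all modes in which some individual carries two genes that are not IBD.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BRW} G.~Blekherman, A.~Raymond and F.~Wei. Undecidability of polynomial inequalities in weighted graph homomorphism densities. {\em Forum of Mathematics, Sigma} 12, 2024.

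\bibitem{Csuros} M.~Cs\H{u}r\"os. Non-identifiability of identity coefficients at biallelic loci. arXiv:1310.3518, 2013.

\bibitem{vdD} L.~van den Dries. {\em Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{Edrei} A.~Edrei. On the generating function of a doubly infinite, totally positive sequence. {\em Transactions of the American Mathematical Society} 74:367--383, 1953.

\bibitem{HN} H.~Hatami and S.~Norin. Undecidability of linear inequalities in graph homomorphism densities. {\em Journal of the American Mathematical Society} 24:547--565, 2011.

\bibitem{Jacquard} A.~Jacquard. {\em The Genetic Structure of Populations}. Springer, 1974.

\bibitem{Jones} J.~P. Jones. Universal Diophantine equation. {\em Journal of Symbolic Logic} 47:549--571, 1982.

\bibitem{LP} T.~Lam and P.~Pylyavskyy. Total positivity in loop groups, I: whirls and curls. {\em Advances in Mathematics} 230:1222--1271, 2012. arXiv:0812.0840.

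\bibitem{Lindstrom} B.~Lindstr\"om. On the vector representations of induced matroids. {\em Bulletin of the London Mathematical Society} 5:85--90, 1973.

\bibitem{MEV} P.~Mostad, T.~Egeland and M.~D. Vigeland. Unattainable regions in the space of genetic relationships. {\em Journal of Mathematical Biology} 93:33, 2026.

\bibitem{Thompson74} E.~A. Thompson. Gene identities and multiple relationships. {\em Biometrics} 30:667--680, 1974.

\bibitem{Thompson76} E.~A. Thompson. A restriction on the space of genetic relationships. {\em Annals of Human Genetics} 40:201--204, 1976.

\bibitem{Vigeland} M.~D. Vigeland. Relatedness coefficients in pedigrees with inbred founders. {\em Journal of Mathematical Biology} 81:185--207, 2020.

\bibitem{Wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. {\em Journal of the American Mathematical Society} 9:1051--1094, 1996.

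\end{thebibliography}

\end{document}
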